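# The Worst-Case Error of Single Instance Learning with Finite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozdoba et al. showed that Single Instance (SI) learning with an unrestricted classifier tolerates a likelihood ratio of about $B$ between the backgrounds of positive and negative bags, where $B$ is the class imbalance. We ask how much of this tolerance survives in a network of finite width. For every monotone surrogate loss, and for sigmoid networks of any depth and any width of at least two, we determine the worst-case instance error of the SI minimizer up to a factor $1+O(1/B)$. For ReLU networks we lose a further factor of two. The formula does not depend on width or depth.

For cross-entropy, with bags of $M$ objects, $l$ positives per positive bag and likelihood ratio at most $R$, the number of errors per positive object tends to $\min\{1,\frac{M-l}{l}\log_4R\}$ as $B\to\infty$. The tolerance is thus $4^{l/(M-l)}$ rather than $B$, even on data that are linearly separable with a constant margin. The same formula gives error of order $1/B$ for the squared loss, and zero error for the hinge loss whenever $R\le B$.

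## 1 Introduction

In Multi Instance Learning (MIL), labels are attached to bags of objects, and a bag is positive when it contains a positive object. The Single Instance (SI) method copies each bag label to the objects of that bag and then runs ordinary supervised learning. Its main difficulty is context. Traffic lights are more common in pictures of cars than elsewhere, so they also predict the copied label "car".

Kozdoba et al. [1] identified a reason why SI can work nevertheless. Suppose there are $B$ negative bags per positive bag, and no kind of background object is more than $R$ times as frequent in positive bags as in negative ones. Then the unrestricted cross-entropy minimizer scores the positive objects $1$, and scores the background at most about $R/(R+B)$. It is therefore correct at threshold $1/2$ for $R$ up to about $B$. This argument needs a class of classifiers that contains the minimizer, and hence a model of all the context. Neural networks are proposed in [1] for this role.

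A given network may easily represent the object and still be too small to represent both the object and its context. This leads to our question:

> *How much dependence does imbalance allow SI to tolerate when the network has finite width?*

For cross-entropy, the answer is almost none. Let $m=(M-l)/l$ be the number of background objects per positive object in a positive bag. Modelling the context can save about $\log R$ in loss on each of these $m$ objects, however large $B$ is. Confusing a positive object with one background object costs only about $\log 4$. We show that a network of any width can be forced to choose between the two, and that this comparison gives the exact limiting worst case. For $M=100$ and $l=1$, a ratio $R=1.015$ can make the SI minimizer no better than rejecting every object.

Our contributions are as follows.

1. We bound the error of the SI minimizer, at its best threshold, by an explicit ratio $J/c$ that depends on the loss (Theorem 3.1).
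2. We construct linearly separable problems that essentially attain this bound, for any width of at least two and any depth (Theorem 3.2). This is the main result. For sigmoid networks, one problem can defeat many widths at once.
3. We evaluate the ratio for common losses (Corollary 4.1). Cross-entropy, the squared loss and the exponential loss have unrestricted minimizers that rank objects identically. With a finite network, growing imbalance drives their worst-case errors to a positive constant, to zero and to one, respectively.

Section 2 discusses earlier work. Section 3 contains the theorems and their proofs, Section 4 applies them to specific losses and parameters, and Section 5 lists what remains open.

## 2 Literature

SI was evaluated empirically by Ray and Craven [2], and its weakness on sparse bags was discussed by Bunescu and Mooney [3]. For independent objects, Blum and Kalai [4] reduced MIL to learning with one-sided label noise. Doran and Ray [5] allowed dependence and proved that supervised learning on copied labels can rank objects well. Their ranking analysis, like [1], works with a class that models the conditional probability of the copied label. We assume only that the class can express the true instance classifier.

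Under our assumptions the copied labels carry bounded one-sided noise. For *linear* classifiers, convex surrogates are known to fail under random noise [6] and under bounded noise [7]. Ben-David et al. [8] compared convex losses by their worst-case error for linear prediction, and found the hinge loss essentially best. Mansour, Nock and Williamson [9] showed that the failure in [6] depends on the linear model and disappears for several richer models. Theorem 3.2 shows that, under bounded noise, no fixed amount of width or depth removes the failure of cross-entropy. To our knowledge, matching bounds for neural networks were not previously known in this setting.

Theorem 3.1 belongs to the family of surrogate regret bounds [10, 11]. Versions for restricted classes, including networks, contain a distribution-dependent minimizability gap [12]. We bound the gap for SI and show that actual minimizers can turn essentially all of it into classification error. The favourable behaviour of the hinge loss is to be expected, since its population minimizer takes only two values [13]. We include it for comparison.

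The closest precedent for our construction is due to Błasiok et al. [14]. They showed that loss-minimizing networks are multicalibrated at all but a bounded number of sizes. Their lower bound, in which a predictor has no spare capacity, is for juntas rather than networks. We also use two standard tools. A narrow first layer makes a network constant along some direction, a fact familiar from minimum-width results such as [15]. Images of a density under converging nondegenerate maps converge in total variation [16], and we prove the case that we need.

## 3 SI Analysis at Finite Width

### 3.1 Definitions

As in [1], we work in the large-sample limit. Each bag has $M$ objects, each positive bag has $l$ positive objects with $1\le l<M$, and there are $B$ negative bags per positive bag. For every positive object there are
$$m=\frac{M-l}{l}\qquad\text{and}\qquad n=\frac{MB}{l}$$
negative objects in positive and in negative bags, respectively.

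A *problem* is a triple of probability distributions with bounded supports in some $\mathbb R^d$. The distribution $\mu_+$ describes positive objects, $\mu_P$ negative objects in positive bags, and $\mu_N$ objects in negative bags. Any such triple can be realized by bags. Write $\nu=m\mu_P+n\mu_N$. We require linear separability: some affine function $a$ is at least $1$ on the support of $\mu_+$ and at most $0$ on the support of $\nu$.

**Losses.** A *loss* is a pair of continuous functions $\varphi_1,\varphi_0:\mathbb R\to[0,\infty)$. We assume that $\varphi_1$ is non-increasing with limit $0$ at $+\infty$, and that $\varphi_0$ is non-decreasing with limit $0$ at $-\infty$. The SI objective of a score function $u$ is
$$L(u)=\int\varphi_1(u)\,d\mu_++m\int\varphi_1(u)\,d\mu_P+n\int\varphi_0(u)\,d\mu_N .$$
With $\sigma$ the sigmoid, the objective of [1] is the case $\varphi_1=-\log\sigma$, $\varphi_0=-\log(1-\sigma)$. We call $u\in\mathcal U$ a *$\xi$-minimizer* in the class $\mathcal U$ if $L(u)\le\inf_{\mathcal U}L+\xi$.

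**Networks.** Let the activation $\psi$ be either $\sigma$ or the ReLU. A class $\mathcal U$ of continuous functions on $\mathbb R^d$ has *width $w$* if the following hold.

- **(W1)** Every $u\in\mathcal U$ is a function of $Wx$, for some matrix $W$ with $w$ rows.
- **(W2)** Every network with one hidden layer of $w$ units, activation $\psi$ and an affine output is a locally uniform limit of members of $\mathcal U$.

Fully connected networks whose first hidden layer has $w$ units form such a class, whatever the number and sizes of the later layers. Indeed, one unit in each later layer can pass on a bounded scalar with arbitrarily small distortion.

**Error.** Fix $D>0$, the number of false alarms that we regard as equivalent to one miss, and set
$$\operatorname{err}(u)=\inf_{\tau\in[-\infty,\infty]}\Big[\mu_+(u<\tau)+\frac1D\,\nu(u\ge\tau)\Big].$$
For $D=1$ this is the number of misclassified objects per positive object, at the best threshold. Rejecting everything has error $1$. A lower bound on $\operatorname{err}$ cannot be avoided by tuning the threshold.

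### 3.2 Dependence and Pooling

A problem is *$R$-dependent*, for $R\ge1$, if $\mu_P\le R\mu_N$. The mixing assumption of [1] is the case $R=1$. Let $t=d(m\mu_P)/d\nu$ be the probability that a negative object at $x$ receives the label $1$. For an $R$-dependent problem,
$$t(x)\le\theta:=\frac{mR}{mR+n}\qquad\text{for $\nu$-almost every }x.$$
The unrestricted cross-entropy minimizer predicts $1$ on positive objects and $t(x)$ on negative ones [1]. Its error is zero for every finite $R$.

If mass $a$ of label $1$ and mass $b$ of label $0$ must share one score, their least total loss is
$$H(a,b)=\inf_{s\in\mathbb R}\,[a\varphi_1(s)+b\varphi_0(s)].$$
Our results are stated in terms of two non-negative numbers,
$$J=H(m,n)-H(m,n/R),\qquad c=H\big(1+D\theta,\,D(1-\theta)\big)-H\big(D\theta,\,D(1-\theta)\big).$$
As the proofs will show, $J$ is the most that can be gained by modelling the context, and $c$ is the least that is lost by pooling one positive object with $D$ negative ones.

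The function $\Phi(t)=H(t,1-t)$ is concave, with $\Phi(0)=\Phi(1)=0$. Define the regret
$$r_t(s)=t\varphi_1(s)+(1-t)\varphi_0(s)-\Phi(t)\ge0 .$$
Then $c=\inf_s[\varphi_1(s)+Dr_\theta(s)]$, and
$$L(u)=\int\Phi(t)\,d\nu+E(u),\qquad E(u):=\int\varphi_1(u)\,d\mu_++\int r_t(u)\,d\nu.\tag{1}$$
Minimizing $L$ is therefore the same as minimizing the excess loss $E$.

### 3.3 Results

**Theorem 3.1.** *For every $R$-dependent problem and every class of width $w\ge1$, each $\xi$-minimizer $u$ satisfies*
$$c\cdot\operatorname{err}(u)\le J+\xi .$$

*Proof.* We first show that $E(u)\le J+\xi$. Fix $s\in\mathbb R$. As $K\to\infty$, the one-unit network $s+K\psi\big(K(a(x)-\tfrac12)\big)$ tends uniformly to $s$ on the negative objects and to $+\infty$ on the positive ones. By (W2), it follows that $\inf_{\mathcal U}L\le H(m,n)$.

Concavity gives $\Phi(t)\ge t\Phi(\theta)/\theta$ for $t\le\theta$. Since $\int t\,d\nu=m$,
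$$\int\Phi(t)\,d\nu\ge \frac{m\Phi(\theta)}{\theta}=H(m,n/R).$$
By (1), $E(u)\le J+\xi$.

Next we show that $c\cdot\operatorname{err}(u)\le E(u)$. Write $\bar t=(1+Dt)/(1+D)$ and
$$c(t):=\inf_s[\varphi_1(s)+Dr_t(s)]=(1+D)\Phi(\bar t\,)-D\Phi(t).$$
For $t<\theta$ we have
$$c(\theta)-c(t)=D(\theta-t)\left[\frac{\Phi(\bar\theta)-\Phi(\bar t\,)}{\bar\theta-\bar t}-\frac{\Phi(\theta)-\Phi(t)}{\theta-t}\right]\le0,$$
because $\Phi$ is concave, $\bar t\ge t$ and $\bar\theta\ge\theta$. Hence
$$\varphi_1(s)+Dr_t(s)\ge c\qquad\text{for all }s\in\mathbb R,\ t\le\theta.\tag{2}$$

Fix $y\in(0,c)$, and choose $\tau\in[-\infty,\infty)$ such that $\varphi_1(s)\le y$ exactly when $s\ge\tau$. Using this threshold together with (2) gives
$$\operatorname{err}(u)\le\mu_+\big(\varphi_1(u)>y\big)+\frac1D\,\nu\big(Dr_t(u)\ge c-y\big).$$
Integrating over $y\in(0,c)$ yields $c\cdot\operatorname{err}(u)\le E(u)$. ∎

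This proof uses only one hidden unit, so one might expect a much better bound for wide networks. The next theorem shows that there is none. Set $\alpha=0$ for the sigmoid and $\alpha=\frac12$ for the ReLU.

**Theorem 3.2.** *Let $\mathcal W$ be a set of $q\ge 1$ integers, each at least $2$, with $q=1$ in the ReLU case. Suppose that $p\in(0,1]$ and $\xi>0$ satisfy*
$$q\,(pc+\xi)<(1-\alpha)\Big(1-\frac{pD\theta}{m}\Big)J.\tag{3}$$
*Then for every $\varepsilon>0$ there is an $R$-dependent problem, supported in the unit ball and linearly separable with margin $1/3$, with the following property. For every $w\in\mathcal W$ and every class of width $w$, every $\xi$-minimizer $u$ satisfies*
$$\operatorname{err}(u)\ge(1-\varepsilon)p .$$

The construction places two kinds of background on nearby curved surfaces in $\mathbb R^w$. Telling them apart takes all $w$ rows of the first layer. One further coordinate $z$ separates the positive objects from all negative ones, but on the two surfaces $z$ is independent noise. A network that reads $z$ blurs the surfaces together. Under (3), it is cheaper to ignore $z$.

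We first define the surfaces. For $k\ge2$, let $Y=(Y_2,\dots,Y_k)$ be uniform on the open set
$$\Omega=\Big\{y:\tfrac1{8k}<\sigma(y_j)<\tfrac1{4k}\ \ \forall j\Big\}\ \text{(sigmoid)},\qquad\Omega=\{y:0<|y_j|<1\ \ \forall j\}\ \text{(ReLU)}.$$
For $\delta\in[0,\frac14]$ set
$$S_\delta(y)=\Big(\psi^{-1}\big(\delta+2\textstyle\sum_{j=2}^k\psi(y_j)\big),\ y\Big)\in\mathbb R^k,\qquad X^k_\delta=S_\delta(Y).$$
For the ReLU, $\psi^{-1}$ means the identity on $[0,\infty)$. For the sigmoid, the argument of $\psi^{-1}$ lies in $[\frac18,\frac34]$. In both cases $X^k_\delta$ is bounded and lies on the surface
$$\psi(x_1)-2\sum_{j=2}^k\psi(x_j)=\delta.\tag{4}$$
Let $Z$ be uniform on $(-1,0)$ and independent of $Y$.

**Lemma 3.3.** *For all $k\ge 2$ and $T,\eta>0$ there is $\delta_0\in(0,\frac14]$ with the following property. Let $F:\mathbb R^k\times\mathbb R\to\mathbb R$ be measurable and constant along all lines in some direction $(v,\zeta)$ with $|v|=1$ and $|\zeta|\le T$. Then for all $\delta,\delta'\in[0,\delta_0]$, the laws of $F(X^k_\delta,Z)$ and $F(X^k_{\delta'},Z)$ are within $\alpha+\eta$ in total variation.*

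*Proof.* We first check that any fixed $v\ne0$ is tangent to $S_0(\Omega)$ at $X^k_0$ with probability at most $\alpha$.

For the ReLU, tangency means $v_1=2\sum_{j\ge2}v_j\mathbf 1\{Y_j>0\}$. If $v_j\neq0$ for some $j\ge2$, then given the other signs, at most one sign of $Y_j$ satisfies this equation. Otherwise $v_1\ne0$ and the equation never holds.

For the sigmoid, write $\pi_j=\sigma(x_j)$. Tangency means
$$v_1\pi_1(1-\pi_1)=2\sum_{j\ge2}v_j\pi_j(1-\pi_j),\qquad\text{where }\pi_1=2\sum_{j\ge2}\pi_j .$$
This is a polynomial equation in $\pi_2,\dots,\pi_k$, so it holds either on a null set or identically. Suppose it holds identically. Setting one variable $\pi_j$ to $\frac12$ and the others to $0$ gives $v_j=0$ for each $j\ge2$. Setting $\pi_2=\frac14$ and the others to $0$ then gives $v_1=0$, a contradiction.

Now suppose the lemma fails along sequences $F_i$, $\delta_i,\delta_i'\to0$ and $(v_i,\zeta_i)$. By compactness we may assume $(v_i,\zeta_i)\to(v,\zeta)$. Let $V=\{(x,z):\langle v,x\rangle=0\}$, a space of dimension $k$. For large $i$, let $\Pi_i$ be the projection onto $V$ along $(v_i,\zeta_i)$. Then $F_i=F_i\circ\Pi_i$, and $\Pi_i$ converges to the projection $\Pi$ along $(v,\zeta)$.

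Consider the maps from $\Omega\times(-1,0)$ to $V$ given by
$$g_i(y,z)=\Pi_i(S_{\delta_i}(y),z),\qquad g_i'(y,z)=\Pi_i(S_{\delta'_i}(y),z).$$
Both converge in $C^1$ on compact sets to $g(y,z)=\Pi(S_0(y),z)$. The derivative of $g$ is singular exactly where $v$ is tangent to the surface. The regular points of $g$ thus form an open set of probability at least $1-\alpha$.

Choose finitely many closed cubes in this set, with disjoint interiors and total probability at least $1-\alpha-\eta/2$. Take them small enough that $g$, and every map sufficiently $C^1$-close to $g$, is a diffeomorphism on a neighbourhood of each cube.

Fix one cube $Q$. By change of variables, the density of the image under $g_i$ of the uniform measure on $Q$ converges to that of its image under $g$, at every point outside the null set $g(\partial Q)$. By Scheffé's lemma the convergence also holds in $L^1$. The same is true for $g_i'$.

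Summing over the cubes, the laws of $g_i(Y,Z)$ and $g_i'(Y,Z)$ are within $\alpha+\eta$ for large $i$. Applying $F_i$ cannot increase this distance, which is a contradiction. ∎

*Proof of Theorem 3.2.* Let $\lambda=1-pD\theta/m$. Condition (3) forces $0<\lambda<1$ and $J>0$, and hence $R>1$.

**Step 1: constants.** Define
$$G=\frac1q\,\inf_s\Big[\frac{\lambda m}{\theta}\,r_\theta(s)+n\Big(1-\frac1R\Big)r_0(s)\Big].\tag{5}$$
With $\lambda$ replaced by $1$, the bracket equals $m\varphi_1(s)+n\varphi_0(s)-H(m,n/R)$, whose infimum is $J$. Since $r_0\ge0$, we get $G\ge\lambda J/q$. By (3), $(1-\alpha)G>pc+\xi$. Put $C=m+n+q+D+2$, and choose $\eta>0$ such that
$$(C+qG)\,\eta<(1-\alpha)G-pc-\xi.\tag{6}$$

Choose scores $s_{\rm cold}<s_{\rm warm}\le s_{\rm hard}$ and $s_{\rm easy}$ with
$$r_0(s_{\rm cold}),\ \ r_\theta(s_{\rm warm}),\ \ \varphi_1(s_{\rm easy})\ \le\ \eta,\qquad \varphi_1(s_{\rm hard})+Dr_\theta(s_{\rm hard})\le c+(1+D)\eta .$$
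To obtain the ordering, choose $s_{\rm warm}$ first. Let $s_{\rm hard}$ be the larger of $s_{\rm warm}$ and an $\eta$-minimizer of $\varphi_1+Dr_\theta$. The required bound holds because $\varphi_1$ is non-increasing. Then take $s_{\rm cold}$ sufficiently negative. Also choose a score $s_{\rm pool}$ that attains the value $G$ in (5) to within $\eta$.

Let $T=\max\mathcal W/\varepsilon$. Choose $A$ larger than $|s_{\rm pool}-s_{\rm hard}|$ and $|s_{\rm easy}-s_{\rm hard}|$, and so large that
$$\delta=\frac{s_{\rm hard}-s_{\rm warm}}A,\qquad\delta'=\frac{s_{\rm hard}-s_{\rm cold}}A$$
are at most the $\delta_0$ of Lemma 3.3 for every $k\in\mathcal W$.

**Step 2: the problem.** An object consists of a block $x^{(k)}\in\mathbb R^k$ for each $k\in\mathcal W$, a coordinate $z$, and a one-hot *tag* with values in $\mathcal W\cup\{\text{hard},\text{easy}\}$. Let $U$ be uniform on the cube $[-1,1]^{\sum_{k\in\mathcal W}k}$, which covers all the blocks. The components of the data are listed below. Blocks that are not mentioned are zero.

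| Component | Tag | Blocks | $z$ | Mass |
|---|---|---|---|---|
| positive | easy | $0$ | $1$ | $1-p$ |
| positive | hard | $U$ | $1$ | $p$ |
| warm negative | hard | $U$ | $0$ | $pD$ |
| warm negative | each $k\in\mathcal W$ | $x^{(k)}=X^k_\delta$ | $Z$ | $\lambda m/(\theta q)$ |
| cold negative | each $k\in\mathcal W$ | $x^{(k)}=X^k_{\delta'}$ | $Z$ | $n(1-1/R)/q$ |

The positive components form $\mu_+$. Let $\nu_{\rm warm}$ and $\nu_{\rm cold}$ be the sums of the warm and of the cold components. The mass of $\nu_{\rm warm}$ is $m/\theta$. Define
$$m\mu_P=\theta\,\nu_{\rm warm},\qquad n\mu_N=(1-\theta)\,\nu_{\rm warm}+\nu_{\rm cold}.$$
Since $(1-\theta)/\theta=n/(mR)$, these are probability measures and $\mu_P\le R\mu_N$. Since $\delta\neq\delta'$, the warm and cold components are disjoint. Thus $t=\theta$ on warm objects and $t=0$ on cold ones.

Positive objects have $z=1$ and negative objects have $z\in[-1,0]$. Multiplying $z$ by $2/3$ and shrinking the other coordinates places the data in the unit ball with margin $1/3$. Such a change of coordinates preserves (W1) and (W2), so we continue in the original ones.

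**Step 3: a network that ignores $z$.** Fix $w\in\mathcal W$ and a class $\mathcal U$ of width $w$. Let $q_w$ be the number of elements of $\mathcal W$ larger than $w$. Consider
$$u^\circ=s_{\rm hard}+A\Big[2\sum_{j=2}^w\psi(h_j)-\psi(h_1)\Big],\qquad h_j=b_{j,\rm tag}+\sum_{k\in\mathcal W,\ j\le k\le w}x^{(k)}_j .$$
The tag is one-hot, so each $h_j$ is a linear function of the input, and $u^\circ$ has $w$ hidden units. We say that a unit is *off* on a tag if its bias there is $-K$, where $K\to\infty$. Choose the biases as follows.

- On a tag $k\le w$, units $1,\dots,k$ have bias $0$ and the others are off. By (4), $u^\circ$ tends to $s_{\rm warm}$ on warm objects and to $s_{\rm cold}$ on cold ones.
- On a tag $k>w$ and on the easy tag, every $h_j$ is constant. Switch off units $3,\dots,w$. The first two units can give the bracket any value in $(-1,1)$. Use them to obtain $s_{\rm pool}$ on the tags $k>w$ and $s_{\rm easy}$ on the easy tag.
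- On the hard tag all units are off, and $u^\circ$ tends to $s_{\rm hard}$.

The convergence is uniform on the data. Adding the contributions to (1) and using (W2), we obtain
$$\inf_{\mathcal U}E\le q_wG+pc+C\eta.\tag{7}$$

**Step 4: every $\xi$-minimizer almost ignores $z$.** Let $u$ be a $\xi$-minimizer, and let $W$ be its matrix from (W1). Then $u$ is constant along every direction in $\ker W$.

Suppose that on a tag $k$, the laws of $u$ on the warm and cold components are within $\gamma$ in total variation. Couple the two scores so that they agree with probability at least $1-\gamma$. Regrets are non-negative, so by (5) this tag contributes at least $(1-\gamma)G$ to $E(u)$.

For $k>w$, the block $\mathbb R^k$ contains a unit vector of $\ker W$. Such $k$ occur only in the sigmoid case, where $\alpha=0$. By Lemma 3.3 with $\zeta=0$, each of these $q_w$ tags contributes at least $(1-\eta)G$.

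The block $x^{(w)}$ and the coordinate $z$ span a space of dimension $w+1$. This space contains a nonzero vector $(v,\zeta)\in\ker W$. If $|\zeta|\le T|v|$, then $v\neq0$, and Lemma 3.3 applies to the tag $w$ as well. In that case
$$E(u)\ge q_wG+(1-\alpha)G-qG\eta>\inf_{\mathcal U}E+\xi,$$
by (6) and (7). This contradicts the choice of $u$. Hence $|v|<|\zeta|/T$.

**Step 5: the error.** On the hard tag, $u(x,1)=u(x-v/\zeta,\,0)$, where $v$ acts on the block $x^{(w)}$. The total variation distance between $U$ and $U-v/\zeta$ is at most
$$\tfrac12\|v/\zeta\|_1\le\frac{\sqrt w}{2T}\le\varepsilon .$$
So for every threshold $\tau$, with $u$ evaluated on the hard tag,
$$\mu_+(u<\tau)+\frac1D\,\nu(u\ge\tau)\ \ge\ p\,\big[\Pr(u(U,1)<\tau)+\Pr(u(U,0)\ge\tau)\big]\ \ge\ p(1-\varepsilon).\qquad∎$$

We now combine the two theorems. Fix the activation and the layer sizes of a network, and leave the input dimension free. Its *worst-case error* is
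$$\mathcal E=\sup_{R\text{-dependent problems}}\ \lim_{\xi\downarrow0}\ \sup\{\operatorname{err}(u):u\text{ is a }\xi\text{-minimizer}\}.$$

**Corollary 3.4.** *Suppose $c>0$. For sigmoid networks of any depth and any width $w\ge2$,*
$$\min\Big\{1,\ \frac{J}{c+JD\theta/m}\Big\}\ \le\ \mathcal E\ \le\ \min\Big\{1,\ \frac Jc\Big\}.\tag{8}$$
*The upper bound is at most $1+DRl/(MB)$ times the lower bound. For ReLU networks, (8) holds with $2c$ in place of $c$ on the left.*

*Proof.* The upper bound follows from Theorem 3.1 and $\operatorname{err}\le1$. Every positive $p$ below the lower bound satisfies (3) with $q=1$ and all small $\xi$, so Theorem 3.2 gives the lower bound. When $J>0$, the ratio of the two sides of (8) is at most $1+D\theta/m$, and $\theta/m\le R/n=Rl/(MB)$. When $J=0$, both sides vanish. ∎

Theorem 3.2 concerns *every* near-minimizer, so the lower bound does not rely on unfavourable tie-breaking. Note also that ReLU networks with $w$ units in the first layer and arbitrarily many in the second satisfy (W2) for the sigmoid. For that class the factor two disappears.

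## 4 Examples

All figures in this section are evaluations of the bounds above for sigmoid networks of width at least two. They are not training runs.

### 4.1 The Choice of Loss

**Corollary 4.1.** *Fix $M$, $l$ and $R>1$, take $D=1$, and let $B\to\infty$. With $g=\sigma(u)$, the worst-case error behaves as follows.*

| Loss | $\varphi_1$ | $\varphi_0$ | $\mathcal E$ |
|---|---|---|---|
| cross-entropy | $-\log g$ | $-\log(1-g)$ | $\to\min\{1,\ m\log_4R\}$ |
| focal [17], $\gamma\ge0$ | $-(1-g)^\gamma\log g$ | $-g^\gamma\log(1-g)$ | $\to\min\{1,\ \frac{2^\gamma}{1+\gamma}\,m\log_4R\}$ |
| rebalanced cross-entropy | $-\log g$ | $-\frac1B\log(1-g)$ | $\to1$ |
| exponential | $e^{-u}$ | $e^{u}$ | $\to1$ |
| squared | $(1-g)^2$ | $g^2$ | $\sim\dfrac{2(M-l)^2(R-1)}{lMB}$ |
| hinge | $(1-u)_+$ | $(1+u)_+$ | $=0$ whenever $R\le B$ |

*Proof.* We have $n\to\infty$ and $\theta\to0$. By Corollary 3.4 it suffices to evaluate $J/c$. For a loss that does not depend on $B$, we have $c\to H(1,1)$.

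*Focal loss and cross-entropy* ($\gamma=0$). The choice $g=n^{-1/(1+\gamma)}$ shows that $H(m,n)=O(\log n)$. The minimization may therefore be restricted to $ng^{1+\gamma}=O(\log n)$. On this range the objective equals $m\log(1/g)+ng^{1+\gamma}+o(1)$, uniformly. Hence
$$H(m,n)=\frac m{1+\gamma}\log n+\text{const}+o(1),\qquad J\to\frac{m\log R}{1+\gamma}.$$
The function $\varphi_1+\varphi_0$ is convex in $g$ and symmetric about $\frac12$, so $H(1,1)=2^{-\gamma}\log4$.

*Rebalanced cross-entropy.* Since $n/B=M/l$, the number $J$ is positive and independent of $B$. Meanwhile $0<c\le H(2,1)\to0$.

*Exponential loss.* Here $H(a,b)=2\sqrt{ab}$, so $J=2\sqrt{mn}\,(1-R^{-1/2})\to\infty$ and $c\to2$.

*Squared loss.* Here $H(a,b)=ab/(a+b)$, so $J\sim m^2(R-1)/n$ and $c\to\frac12$.

*Hinge loss.* Here $H(a,b)=2\min(a,b)$. If $R\le B$, then $m<n/R$ and $\theta<\frac12$. Thus $J=0$ and $c=2-4\theta>0$. ∎

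Neither focal loss nor class rebalancing, two usual responses to imbalance, restores the tolerance found in [1]. The hinge loss restores it fully, and by Theorem 3.1 one hidden unit suffices.

Other values of $D$ give two further facts about cross-entropy.

**Precision can be exponentially small in the bag size.** By the monotonicity of $c(t)$ proved above, $c\le H(1,D)\le1+\log(1+D)$. So if $1+D<R^m/e$, then (3) holds with $p=q=1$ for small $\xi$ and all large $B$. On the resulting problem, any threshold with recall $\rho$ produces at least $D(\rho-\varepsilon)$ false alarms per positive object. At every recall well above $\varepsilon$, the precision is then at most about $1/(1+D)$, which can be close to $eR^{-m}$.

**The balanced error improves only logarithmically.** For $D=m+n$, the error is the miss rate plus the false positive rate. In this case $D\theta/m\to R$ and $c=\log B+O(1)$, so (8) gives
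$$\mathcal E\sim \frac{m\log R}{\log B}.$$

### 4.2 The Parameters of the Original Experiment

The synthetic experiment in [1] has $M=100$, $l=1$ and $B=20$. The background is split $80:20$ in positive bags and $50:50$ in negative bags, so $R=1.6$. On that data set, a cross-entropy network with two sigmoid units ranks the objects perfectly.

For these parameters $m=99$, $n=2000$, $\theta\approx0.0734$ and $J\approx45.12$. With $D=1$ we have $c\approx1.119$, and (3) holds with $p=1$, $q=40$ and small $\xi$. So there is another linearly separable problem, with the same $M$, $l$, $B$ and $R$, on which **all widths from $2$ to $41$, at every depth,** have error arbitrarily close to $1$.

For a single width, (3) also holds with $p=1$ and $D=1000$, so the precision can be about $0.1\%$. Even at $R=1.01$, both sides of (8) with $D=1$ are about $0.81$. The hinge loss has worst-case error zero at these values of $B$ and $R$.

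## 5 Conclusions and Future Work

For a network of finite width, the worst-case error of SI is governed by the ratio of two losses: the gain from modelling the context, and the cost of confusing an object with the background. Width and depth do not enter this ratio. Whether imbalance reduces it depends on the loss. For cross-entropy, the tolerance established in [1] relies on the capacity to model the context, and does not follow from the capacity to model the object.

These are worst-case results for the large-sample objective. The hard problem is chosen after the widths, its dimension grows with them, and the comparison network has large weights. We do not claim that natural images behave this way. It would be useful to find the corresponding formula in fixed dimension, or under weight decay or dropout.

Three smaller gaps remain. Our lower bound does not cover width one, and it loses a factor of two for ReLU networks of fixed architecture. We also do not know whether the factor $q$ in (3) is necessary, that is, how much can be guaranteed by training $q$ widths and keeping the best.
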